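\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\iL}{I^{\texttt{iL}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{Sharp Error Bounds for Sequentially\\ Re-normalised Laplace Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The improved Laplace approximation of Ruli, Sartori and Ventura estimates $\int_{\R^d}e^{-nf}$ by building an approximate density from $d$ re-normalised scalar factors and evaluating it at the mode. We determine how accurate this density is and how far it can be improved. We assume that $f$ is strongly convex, that its derivatives of orders two to five are bounded uniformly in $d$, and that $n$ exceeds a multiple of $d\log^8 d$. The worst-case total variation error then has exact order $\min\{1,d^2\log d/n^{3/2}\}$. A smooth Gaussian scale model attains this order, logarithm included. In that model, at $d=n^{3/4}$, the error tends to one for one ordering of the variables and to zero for another. A linear tilt of the integrand removes the logarithm, and no approximation whose first factor is computed deterministically at polynomial cost has a better rate on this class. Finally, evaluating the density at one random draw, instead of the mode, estimates the integral consistently whenever $d^2\log d=o(n^{3/2})$. Every deterministic method of polynomial cost needs $d=o(n^{3/5})$ to be uniformly consistent on the same class.
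\end{abstract}

\section{Background}

Marginal likelihoods and posterior normalising constants can usually be written as
\begin{equation}
I=\int_{\R^d}H(x)\,\dd x,\qquad H(x)=e^{-nf(x)},
\label{eq:target}
\end{equation}
where $n$ measures the information in the sample. Let $p=H/I$, let $\hat x$ minimise $f$, and let $V(x)$ be the Hessian matrix of $f$. Laplace's formula replaces $I$ by
\[
I^{\texttt{L}}=(2\pi/n)^{d/2}\{\det V(\hat x)\}^{-1/2}H(\hat x).
\]
\citet{ruli} improve on it through the identity $I=H(x)/p(x)$. They split $p$ into $d$ scalar conditional densities, approximate each by the formula of \citet{tk}, and re-normalise each by a scalar integration. We call the resulting product $\hat p$. Following the advice of \citet{chib}, they use it only at $x=\hat x$, and they prove a relative error $O(n^{-3/2})$ for fixed $d$. Their applications, however, have dimensions well above one hundred.

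Laplace approximations in growing dimension have been studied since \citet{shun}. The rates that follow omit factors depending on the model. The Gaussian approximation of $p$ has total variation error of order $d/n^{1/2}$, and this is sharp \citep{kat}. The skewed approximations analysed by \citet{pk} have errors at most $d^2/n$ and, up to logarithms, $d^{3/2}/n$. \citet{kk} construct polynomial transport maps with error at most $d^{L+1}/n^L$ from the derivatives of $f$ at $\hat x$ up to order $2L+1$. Their bound covers all $d=o(n^{3/4})$ once seventh-order tensors are used. For the Tierney--Kadane marginal density, the bounds of \citet{tang} require $d=O(n^\alpha)$ with $\alpha<1/2$. \citet{spok} goes beyond $n^{1/2}$ with a Gaussian mixture, which still involves an integral over the nuisance parameters. The exponent $3/4$ is known for a parameter of fixed dimension in stratified models. There the modified profile likelihood is valid if the number of strata is of smaller order than the cube of their size \citep{sartori}; see also \citet{ogden}. None of these results concerns the joint density $\hat p$.

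In this paper we find the exact worst-case accuracy of $\hat p$, and the exact room for improving it. Fix $K\ge2$. Let $\F_s$ be the class of functions $f\in C^s(\R^d)$ such that
\[
V(x)\succeq K^{-1}\Id,\qquad \|D^jf(x)\|\le K\qquad(x\in\R^d,\ 2\le j\le s),
\]
where $\|\cdot\|$ is the operator norm of a multilinear map for the Euclidean norm $|\cdot|$. Put
\[
\eps=\frac{d^2}{n^{3/2}},\qquad \lambda=\log_2(2d).
\]
Our results on $\hat p$ assume that, for a large constant $C_0$,
\begin{equation}
n\ge C_0\,d\lambda^8 .
\label{eq:range}
\end{equation}
This holds for large $n$ whenever $d\le n^{\alpha}$ with $\alpha<1$.

Under \eqref{eq:range}, and for $d\ge8$, the largest total variation error of $\hat p$ over $\F_5$ has order $\min(1,\eps\lambda)$ (Theorems~\ref{th:upper} and~\ref{th:example}). Thus a method that uses only Hessians and scalar integrals remains valid up to dimension $n^{3/4}/(\log n)^{1/2}$, and no further. Extra smoothness does not change this. A linear tilt lowers the error to $O(\eps)$. For large $d$, the order $\min(1,\eps)$ cannot be beaten on $\F_5$ by any density whose first factor is computed deterministically at polynomial cost (Theorem~\ref{th:lower}). The Tierney--Kadane marginal density attains the same optimal order (Theorem~\ref{th:tk}). For the integral itself, one draw $X$ from $\hat p$ gives an estimate $H(X)/\hat p(X)$ with logarithmic error $O(\eps\lambda)$ when $\eps\lambda\le1$. Every deterministic estimate of polynomial cost has worst-case logarithmic error at least of order $\eps d^{1/2}$ on $\F_5$.

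Section 2 defines the approximations and proves the upper bounds. Section 3 constructs the examples that give the lower bounds. Section 4 discusses the assumptions and some open questions.

\section{The improved Laplace approximation at a random point}

For $0\le q\le d$, let $z_q=z_q(x)$ minimise $f$ among the points whose first $q$ coordinates equal $x_{1:q}$. In particular, $z_0=\hat x$ and $z_d=x$. Let $V_{q+1:d}$ be the lower right block of $V$ of size $d-q$. The Laplace approximation of $\int H\,\dd x_{q+1:d}$ is
\[
L_q(x_{1:q})=(2\pi/n)^{(d-q)/2}\exp\{-nf(z_q)-\ell_q(z_q)\},\qquad
\ell_q=\tfrac12\log\det V_{q+1:d},
\]
with $\ell_d=0$, so that $L_0=I^{\texttt{L}}$ and $L_d=H$. The density of \citet{ruli} is
\[
\hat p(x)=\prod_{q=1}^d\frac{L_q(x_{1:q})}{c_q\,L_{q-1}(x_{1:q-1})},\qquad
c_q=c_q(x_{1:q-1})=\int_\R\frac{L_q(x_{1:q})}{L_{q-1}(x_{1:q-1})}\,\dd x_q .
\]
The product telescopes, and therefore
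\begin{equation}
\iL(x):=\frac{H(x)}{\hat p(x)}=I^{\texttt{L}}e^{W(x)},\qquad W(x)=\sum_{q=1}^d\log c_q(x_{1:q-1}).
\label{eq:W}
\end{equation}
The original approximation of \eqref{eq:target} is $\iL(\hat x)$. Scheme 1 evaluates \eqref{eq:W} at a draw from $\hat p$ instead. This is sequential importance sampling \citep{klw} with a single particle. Laplace approximations have been used to guide such samplers by \citet{lhv}, and evaluation points other than the mode were considered by \citet{hsiao}.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Scheme 1.} Evaluation at a random point.
\begin{description}
\item[Step 1] For $q=1,\ldots,d$, compute $c_q(X_{1:q-1})$ and draw $X_q$ from the scalar density proportional to $L_q(X_{1:q-1},\cdot)$.
\item[Step 2] Return $X$ and $\iL(X)=I^{\texttt{L}}\prod_q c_q(X_{1:q-1})$.
\end{description}
\end{minipage}}
\end{center}

We also define a tilted version. Let $\theta=\nabla W(\hat x)$, and let $\tilde p$ be the density obtained by applying the same construction to the integrand $H(x)e^{\theta^\top x}$. We regard $\tilde p$ as an approximation of the original density $p$.

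Below, $c$, $C$, $C_0$ and the constants in $O(\cdot)$ are positive and depend only on $K$, and on the integers $s$ and $\nu$ where these appear. We write $\KL(p';p)=\int p'\log(p'/p)$ and $\TV(p',p)=\frac12\int|p'-p|$. Pinsker's inequality states that $\TV\le(\KL/2)^{1/2}$.

We use the following standard facts \citep[see][Chap.~5]{bgl}. Let $Y$ have density $p_\Psi\propto e^{-\Psi}$ on $\R^m$, with $\nabla^2\Psi\succeq\alpha\Id$ and mode $\mu$. Then
\begin{equation}
E|Y-\mu|^2\le \frac m\alpha,\qquad E|Y-\mu|^4\le\frac{3m^2}{\alpha^2},\qquad
P\{|Y-\mu|>(m/\alpha)^{1/2}+t\}\le e^{-\alpha t^2/2}.
\label{eq:mom}
\end{equation}
The two moment bounds follow by integration by parts. Moreover, every positive $C^1$ density $p'$ satisfies the logarithmic Sobolev inequality
\begin{equation}
\KL(p';p_\Psi)\le\frac1{2\alpha}\int|\nabla\log(p'/p_\Psi)|^2\,p' .
\label{eq:lsi}
\end{equation}
This inequality was applied to the Gaussian approximation by \citet{dehaene} and \citet{kgb}.

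\begin{theorem}\label{th:upper}
If $f\in\F_5$ and \eqref{eq:range} holds, then
\[
\KL(\hat p;p)\le C\eps^2\lambda^2,\qquad \KL(\tilde p;p)\le C\eps^2 .
\]
In particular, $\TV(\hat p,p)\le C\eps\lambda$ and $\TV(\tilde p,p)\le C\eps$.
\end{theorem}

\begin{proof}
By \eqref{eq:W}, $\nabla\log(p/\hat p)=\nabla W$. We show that $\nabla W$ is close to a constant vector of length $O(d^2\lambda/n)$, and then apply \eqref{eq:lsi}. Throughout, $r=|x-\hat x|$ and $u$ is a unit vector.

\medskip\noindent\emph{Step 1: triangular sums.}
Let $\Tr(M)$ be the strictly lower triangular part of a $d\times d$ matrix $M$. We recall the bound of \citet{kp},
\begin{equation}
\|\Tr(M)\|\le\lambda\|M\| .
\label{eq:tri}
\end{equation}
To see it, halve the index set repeatedly. Each pair of indices is first separated at one of $\lceil\log_2d\rceil$ levels. The entries of $\Tr(M)$ belonging to one level form submatrices of $M$ with disjoint rows and disjoint columns, so together they have norm at most $\|M\|$.

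For a trilinear form $\Theta$, two order constraints still cost only one logarithm:
\begin{equation}
\Big|\sum_{i<q<j}\Theta_{iqj}\,\alpha_i\beta_q\gamma_j\Big|\le7\lambda\,\|\Theta\|\,|\alpha|\,|\beta|\,|\gamma| .
\label{eq:tri3}
\end{equation}
We use the splitting argument of \citet{ck}. Let $\kappa<\infty$ be the supremum of the left side when $\Theta$, $\alpha$, $\beta$ and $\gamma$ have norm one. Given these, choose $m$ with $|\gamma_{1:m-1}|^2\le\frac12$ and $|\gamma_{m+1:d}|^2\le\frac12$. The triples with $j<m$ or $i\ge m$ contribute at most
\[
2^{-1/2}\kappa\,\big(|\alpha_{1:m-1}|\,|\beta_{1:m-1}|+|\alpha_{m:d}|\,|\beta_{m:d}|\big)\le2^{-1/2}\kappa .
\]
The remaining triples have $q<m\le j$ or $i<m\le q$. In each of these two cases one index can be summed freely over its range, and \eqref{eq:tri} bounds the result by $\lambda$. Hence $\kappa\le2^{-1/2}\kappa+2\lambda$, which gives \eqref{eq:tri3}.

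\medskip\noindent\emph{Step 2: smoothness of the ingredients.}
Let $1/a_q$ be the first diagonal entry of $V_{q:d}^{-1}$. Then $K^{-1}\le a_q\le K$, and the derivatives of $\log a_q$ of orders one to three are bounded by $C$. By Cramer's rule,
\begin{equation}
\ell_q=\tfrac12\sum_{j>q}\log a_j .
\label{eq:ell}
\end{equation}
Let $U$ be the lower triangular matrix with unit diagonal whose $q$th column $U_q$ satisfies $(VU_q)_j=0$ for $j>q$. Then $U^\top VU=\Delta:=\mathrm{diag}(a_1,\ldots,a_d)$, so $\|U\|\le K$ and $\|U^{-1}\|\le K$. Differentiate this identity in any direction and take strictly lower triangular parts. Since $U^{-1}\dot U$ is strictly lower triangular, we obtain
\begin{equation}
\dot U=-U\Delta^{-1}\,\Tr(U^\top\dot VU).
\label{eq:Udot}
\end{equation}
By \eqref{eq:tri}, $\|DU\|+\|D(U^{-1})\|\le C\lambda$ and $\|D^2U\|\le C\lambda^2$.

Let $P_q$ be the projection on the first $q$ coordinates. By implicit differentiation, $\partial_uz_q$ is the vector that agrees with $u$ in its first $q$ entries and whose image under $V(z_q)$ vanishes in its last $d-q$ entries. Thus, with all matrices evaluated at $z_q$,
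\begin{equation}
\partial_uz_q=\big(u_{1:q},\,-V_{q+1:d}^{-1}V_{q+1:d,1:q}\,u_{1:q}\big)=UP_qU^{-1}u,
\qquad \partial z_q/\partial x_q=U_q .
\label{eq:dz}
\end{equation}
The first expression shows that the derivatives of $z_q$ of orders one to four are bounded by $C$. The last $d-q$ entries of $\nabla f(z_q)$ vanish, so $\nabla(f\circ z_q)=(\nabla f)\circ z_q$. Hence the derivatives of $f\circ z_q$ of orders two to five are bounded by $C$, and $\partial^2(f\circ z_q)/\partial x_q^2=a_q(z_q)$. By \eqref{eq:ell}, the derivatives of $\ell_q\circ z_q$ of orders one to three are bounded by $Cd$.

\medskip\noindent\emph{Step 3: changing the base point.}
For $F:\R^d\to\R^d$, let $F^*(x)$ be the vector with entries $F_q\{z_{q-1}(x)\}$. Although each entry is evaluated at a different point, we claim that
\begin{equation}
|F^*(x)-F(\hat x)|\le K\lambda\,\mathrm{Lip}(F)\,r ,
\label{eq:chain}
\end{equation}
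where $\mathrm{Lip}(F)$ is the Lipschitz constant. If $q<q'$, then $z_q$ minimises $f$ on an affine space containing $z_{q'}$. Strong convexity gives $|z_{q'}-z_q|^2\le2K\{f(z_{q'})-f(z_q)\}$. So, for any $q_0<q_1<\cdots$,
\begin{equation}
\sum_i|z_{q_i}-z_{q_{i-1}}|^2\le2K\{f(x)-f(\hat x)\}\le K^2r^2 .
\label{eq:qv}
\end{equation}
We now use the dyadic argument of the Rademacher--Menshov inequality. Let $F^{(l)}$ have $q$th entry $F_q(z_{i2^l})$, where $i=\lfloor(q-1)/2^l\rfloor$. Then $F^{(0)}=F^*(x)$, and $F^{(l)}=F(\hat x)$ for $l=\lceil\log_2d\rceil$. On the block of indices $q$ with a given $i$, the difference $F^{(l)}-F^{(l+1)}$ is zero if $i$ is even. If $i$ is odd, it is a subvector of $F(z_{i2^l})-F(z_{(i-1)2^l})$. By \eqref{eq:qv}, $|F^{(l)}-F^{(l+1)}|\le K\,\mathrm{Lip}(F)\,r$. Summing over $l$ proves \eqref{eq:chain}.

\medskip\noindent\emph{Step 4: one normalising constant.}
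Define $B:\R^d\to\R^d$ by $B_q=U_q^\top\nabla\ell_q$. Fix $q$, and put
\[
a=a_q(z_{q-1}),\qquad b=B_q(z_{q-1}),\qquad \eta=(d+b^2)/n .
\]
Let a dot denote $\partial_u$. We claim that
\begin{equation}
\partial_u\log c_q=\frac{b\dot b}{na}+O\Big(\eta+\frac{d\,|b\dot b|}{n^2}\Big).
\label{eq:onestep}
\end{equation}
Let $t=x_q-(z_{q-1})_q$, so that $z_q=z_{q-1}$ at $t=0$. Let $g(t)$ and $l(t)$ be the increments of $f\circ z_q$ and $\ell_q\circ z_q$ from $t=0$, and put $\Psi=ng+l$. By Step 2, $g'(0)=0$, $g''(0)=a$, $l'(0)=b$ and $|b|+|\dot b|\le Cd$. Also,
\[
c_q=\Big(\frac{na}{2\pi}\Big)^{1/2}\int e^{-\Psi(t)}\,\dd t .
\]
Let $T$ have density proportional to $e^{-\Psi}$. Since $\Psi''\ge n/K-Cd\ge n/(2K)$, its mode has modulus at most $2K|b|/n$. By \eqref{eq:mom} and $|b|\le Cd\le Cn$,
\begin{equation}
ET^2\le C\Big(\frac1n+\frac{b^2}{n^2}\Big),\qquad d\,ET^2+n\,ET^4\le C\eta .
\label{eq:T}
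\end{equation}

Integration by parts gives
\[
E\Psi'(T)=0,\qquad E\{T^2\Psi'(T)\}=2ET,\qquad E\{T\Psi'(T)\}=1 .
\]
In the first identity insert $\Psi'(t)=b+\{na+l''(0)\}t+O(nt^2)$. As $l''(0)=O(d)$,
\begin{equation}
ET=-\frac b{na}+O\Big(\frac{d|b|}{n^2}+ET^2\Big).
\label{eq:ET}
\end{equation}
In particular, $|ET|\le C(1+|b|)/n$, so $(1+|b|)|ET|\le C\eta$. In the second identity insert $\Psi'(t)=nat+O(nt^2+d)$. With \eqref{eq:T}, this gives $nET^3=O(\eta)$. In the third insert
\[
\Psi'(t)=b+nat+\tfrac12ng'''(0)t^2+O(n|t|^3+d|t|),
\]
which gives $naET^2=1+O(\eta)$.

Now differentiate with respect to $x_{1:q-1}$, holding $t$ fixed. The equalities $g(0)=g'(0)=l(0)=0$ hold for every $x_{1:q-1}$, so Step 2 yields
\[
\dot g(t)=\tfrac12\dot a\,t^2+\tfrac16\dot g'''(0)\,t^3+O(t^4),\qquad \dot l(t)=\dot b\,t+O(dt^2),
\]
with $\dot a$ and $\dot g'''(0)$ bounded by $C$. The Gaussian tails of $e^{-\Psi}$ allow differentiation under the integral. Hence $c_q$ is $C^1$ and
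\begin{equation}
\partial_u\log c_q=\frac{\dot a}{2a}-E\{n\dot g(T)+\dot l(T)\}=-\dot b\,ET+O(\eta).
\label{eq:dc}
\end{equation}
Since $|\dot b|ET^2\le C\eta$, \eqref{eq:ET} now gives \eqref{eq:onestep}.

\medskip\noindent\emph{Step 5: the gradient of $W$.}
By \eqref{eq:ell},
\begin{equation}
B=\tfrac12\sum_{m=1}^dP_{m-1}U^\top\nabla\log a_m .
\label{eq:B}
\end{equation}
Therefore $|B|\le Cd$, $\|DB\|\le Cd\lambda$ and $\|D^2B\|\le Cd\lambda^2$. Regard $DB$ as a Jacobian matrix, and put
\[
\bar B=\Delta^{-1}B,\qquad G=\Tr(DB\,U)\,U^{-1}u .
\]
Then $G_q=(DB\,UP_{q-1}U^{-1}u)_q$, so $\partial_uB^*=G^*$ by \eqref{eq:dz}. We have
\begin{equation}
|\bar B|\le Cd,\qquad \mathrm{Lip}(\bar B)\le Cd\lambda,\qquad
\mathrm{Lip}(G)\le Cd\lambda^3,\qquad |G|\le Cd\lambda .
\label{eq:BG}
\end{equation}
The first three bounds follow from the product rule and \eqref{eq:tri}. For the last, consider one term $F=U^\top\nabla\log a_m$ of \eqref{eq:B}, and put $\alpha=U^{-1}u$ and $\gamma=\Delta^{-1}F$. Both vectors have length at most $C$. By \eqref{eq:Udot}, for any unit vector $\beta$,
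\[
\beta^\top\Tr(DF\,U)\,\alpha=\sum_{i<q}D^2(\log a_m)[U_i,U_q]\,\alpha_i\beta_q
-\sum_{i<q<j}D^3f[U_i,U_q,U_j]\,\alpha_i\beta_q\gamma_j .
\]
Both sums are $O(\lambda)$, by \eqref{eq:tri} and \eqref{eq:tri3}. Left multiplication by $P_{m-1}$ commutes with $\Tr$, so summing over $m$ gives $|G|\le Cd\lambda$.

Since $G$ is linear in $u$, the equation $u^\top\zeta=\bar B^\top G/n$ defines a vector field $\zeta$. It depends on $f$ only through $V(\cdot)$, and \eqref{eq:BG} gives
\begin{equation}
|\zeta|\le Cd^2\lambda/n,\qquad \mathrm{Lip}(\zeta)\le Cd^2\lambda^3/n .
\label{eq:zeta}
\end{equation}
Summing \eqref{eq:onestep} over $q$, we find
\[
\partial_uW=\frac{(\bar B^*)^\top G^*}{n}+O\Big(\frac{d^2+|B^*|^2}{n}+\frac{d\,|B^*|\,|G^*|}{n^2}\Big).
\]
By \eqref{eq:chain}, $B^*$ and $\bar B^*$ lie within $Cd\lambda^2r$ of $B(\hat x)$ and $\bar B(\hat x)$, and $G^*$ lies within $Cd\lambda^4r$ of $G(\hat x)$. Using \eqref{eq:BG} and $d\lambda\le n$, we conclude that for every $x$
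\begin{equation}
|\nabla W(x)-\zeta(\hat x)|\le C\,\frac{d^2}{n}\,(1+\lambda^4r)^2 .
\label{eq:grad}
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Let $X\sim\hat p$, $r=|X-\hat x|$ and $T_q=X_q-\{z_{q-1}(X)\}_q$. Given $X_{1:q-1}$, the variable $T_q$ has the law of $T$ in Step 4. So $T_q=\mu_q+\xi_q$, where the conditional mode satisfies $|\mu_q|\le2K|B_q^*|/n$, and $E\xi_q^4\le C/n^2$. Since $f(z_q)-f(z_{q-1})\le KT_q^2/2$, we have $r^2\le K^2\sum_qT_q^2$. Therefore
\[
r\le K|\xi|+C|B^*|/n\le K|\xi|+C(d/n)(1+\lambda^2r).
\]
By \eqref{eq:range}, the term in $r$ on the right is at most $r/2$. As $E|\xi|^4\le d\sum_qE\xi_q^4$, we obtain $Er^4\le C(d/n)^2$. A second use of \eqref{eq:range} gives
\begin{equation}
E(1+\lambda^4r)^4\le C .
\label{eq:r4}
\end{equation}
By \eqref{eq:lsi} and \eqref{eq:zeta}--\eqref{eq:r4},
\[
\KL(\hat p;p)\le \frac K{2n}E|\nabla W(X)|^2\le C\,\frac{d^4\lambda^2}{n^3}.
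\]

The function $\tilde f(x)=f(x)-\theta^\top x/n$ has the same Hessian as $f$. It therefore belongs to $\F_5$ and has the same field $\zeta$. Let $\tilde x$ be its minimiser and $\tilde W$ its sum \eqref{eq:W}. Taking $x=\hat x$ in \eqref{eq:grad} gives $|\theta-\zeta(\hat x)|\le Cd^2/n$. Hence $|\tilde x-\hat x|\le K|\theta|/n\le Cd^2\lambda/n^2$, and
\[
|\zeta(\tilde x)-\theta|\le C\frac{d^2}n\Big\{1+\Big(\frac{d\lambda^2}n\Big)^2\Big\}\le C\frac{d^2}n .
\]
Now $\nabla\log(p/\tilde p)=\nabla\tilde W-\theta$. By \eqref{eq:grad} and \eqref{eq:r4} applied to $\tilde f$, the mean square of this gradient under $\tilde p$ is at most $Cd^4/n^2$. Inequality \eqref{eq:lsi} completes the proof.
\end{proof}

A single Tierney--Kadane approximation needs neither the tilt nor condition \eqref{eq:range}.

\begin{theorem}\label{th:tk}
Let $f\in\F_5$ and $1\le q<d$. Let $p_{1:q}$ be the marginal density of $x_{1:q}$ under $p$, and let $p^{\mathrm{TK}}_{1:q}=L_q/\int L_q\,\dd x_{1:q}$. Then $\KL(p^{\mathrm{TK}}_{1:q};p_{1:q})\le C\eps^2$.
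\end{theorem}

\begin{proof}
For $y\in\R^{d-q}$, put $My=(0,\,V_{q+1:d}(z_q)^{-1/2}y)$ and $g(y)=f(z_q+My)-f(z_q)$. As a function of $x_{1:q}$, the ratio $p_{1:q}/p^{\mathrm{TK}}_{1:q}$ is proportional to $\int e^{-ng}$. Its logarithmic derivative in a unit direction is $-nE\dot g(Y)$, where $Y$ has density proportional to $e^{-ng}$ and
\[
\dot g(y)=\nabla f(z_q+My)^\top(\dot z_q+\dot My)-\nabla f(z_q)^\top\dot z_q .
\]
Here $|\dot z_q|\le C$ by \eqref{eq:dz}. Also $\|\dot M\|\le C$, by the formula $A^{-1/2}=(2/\pi)\int_0^\infty(A+t^2\Id)^{-1}\dd t$.

Expand $\nabla f$ about $z_q$, to third order where it multiplies $\dot z_q$ and to second order where it multiplies $\dot My$. The terms of degree at most two in $y$ vanish, because $g(0)=0$, $\nabla g(0)=0$ and $\nabla^2g(0)=\Id$ for every $x_{1:q}$. Thus
\[
\dot g(y)=\Gamma[y,y,y]+O(|y|^4)
\]
for a symmetric trilinear form with $\|\Gamma\|\le C$.

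By \eqref{eq:mom}, $E|Y|^2\le Cd/n$ and $E|Y|^4\le Cd^2/n^2$. Since $\nabla g(y)=y+O(|y|^2)$ and $E\nabla g(Y)=0$, we have $|EY|\le Cd/n$. With $e_i$ the coordinate vectors, integration by parts gives
\[
nE\,\Gamma[Y,Y,\nabla g(Y)]=2\sum_i\Gamma[EY,e_i,e_i]=O(d^2/n).
\]
Replacing $\nabla g(Y)$ by $Y$ changes the left side by $O(nE|Y|^4)$. Hence $|nE\dot g(Y)|\le Cd^2/n$.

Marginals of log-concave functions are log-concave \citep{prekopa}. Applying this to $p(x)\exp\{n|x_{1:q}|^2/(2K)\}$ shows that \eqref{eq:lsi} holds for $p_{1:q}$ with $\alpha=n/K$. The result follows.
\end{proof}

\paragraph{Remark 1} The output $\iL(X)$ of Scheme 1 is unbiased for $I$. Its logarithmic error is $R=\log\{p(X)/\hat p(X)\}$. We have $ER=-\KL(\hat p;p)$ and $ER_+\le E(e^R-1)_+=\TV(\hat p,p)$. Under the assumptions of Theorem~\ref{th:upper}, therefore,
\begin{equation}
E\,\big|\log\{\iL(X)/I\}\big|\le C(\eps\lambda+\eps^2\lambda^2).
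\label{eq:draw}
\end{equation}
For $X\sim\tilde p$, the estimate $H(X)/\tilde p(X)$ satisfies the same bound without $\lambda$.

\paragraph{Remark 2} Theorem~\ref{th:tk} applies to each conditional factor of $\hat p$. Adding the $d$ divergences gives only $\KL(\hat p;p)\le Cd\eps^2$, which is useful for $d=o(n^{3/5})$. Theorem~\ref{th:upper} replaces this factor $d$ by $\lambda^2$.

\paragraph{Remark 3} Scheme 1 needs $d$ scalar integrals, as the original method does, but they must be computed in sequence. By \eqref{eq:dc}, the tilt $\theta$ is a sum of scalar integrals along the $d$ curves of conditional minima through $\hat x$. These integrals involve third derivatives of $f$.

\section{Examples}

\subsection{A Gaussian scale model: the logarithm is attained}\label{sec:scale}

Fix $s\ge5$. Let $d\ge8$ and $k=4\lfloor d/8\rfloor$, so that $d/4\le k\le d/2$. Write $x=(y,w)$ with $y\in\R^k$ and $w\in\R^{d-k}$. The entries of $w$ will share a scale that depends on $y$. Define a symmetric $k\times k$ matrix $A$ with zero diagonal, and a unit vector $v$, by
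\[
A_{ij}=\frac{\sin\{\pi(i-j)/2\}}{i-j}\quad(i\ne j),\qquad v_j=(2/k)^{1/2}\sin(\pi j/2).
\]
This is a symmetric variant of the Hilbert matrix example for \eqref{eq:tri} \citep{kp}. The entries of $A$ are Fourier coefficients of $(\pi/2)\,\mathrm{sgn}(\cos t)$, so $\|A\|\le\pi/2$. Let $N=\Tr(A)$. For each of the $k/4$ even indices $i\le k/2$,
\[
|(N^\top v)_i|=(2/k)^{1/2}\sum_{j\le k-i,\ j\text{ odd}}\frac1j\ \ge\ (2k)^{-1/2}\log(k/2).
\]
Hence
\begin{equation}
|N^\top v|\ge 8^{-1/2}\log(k/2)\ge c\lambda .
\label{eq:Nv}
\end{equation}

Let $\chi$ be a fixed smooth function equal to one on $[0,4]$ and to zero on $[9,\infty)$. Put
\begin{equation}
f(x)=\tfrac12|x|^2+\tfrac12\chi(|x|^2)\{e^{2\phi(y)}-1\}|w|^2,\qquad
\phi(y)=\delta\big(v^\top y+\tfrac12y^\top Ay\big).
\label{eq:ex}
\end{equation}
The derivatives of the second term up to order $s$ are $O(\delta)$, uniformly in $d$. We fix $\delta>0$, depending only on $s$, so small that $f\in\F_s$ and $e^{2|\phi(y)|}\le2$ for $|y|\le1$. The mode is $\hat x=0$. Let $\Phi$ be the standard normal distribution function.

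\begin{theorem}\label{th:example}
For the integrand \eqref{eq:ex}, with $d\ge8$ and under \eqref{eq:range},
\[
\TV(\hat p,p)\ge2\Phi(c\,\eps\lambda)-1-Ce^{-cn}.
\]
Consequently, under the same conditions and for every fixed $s\ge5$,
\[
c\min(1,\eps\lambda)\le\sup_{f\in\F_s}\TV(\hat p,p)\le C\min(1,\eps\lambda).
\]
\end{theorem}

\begin{proof}
Put $\tau=\delta(d-k)/n$. By \eqref{eq:tri} and \eqref{eq:range}, we may assume that $\tau$, $\tau\|A\|$ and $\tau\|N\|$ are as small as we wish. We compare $p$ and $\hat p$ with two explicit densities $p^\circ$ and $\hat p^\circ$. Under both, $w$ given $y$ is normal with mean zero and covariance $e^{-2\phi(y)}\Id/n$. Under $p^\circ$, the vector $y$ is normal with precision matrix $n(\Id+\tau A)$ and mean
\[
\mu=-\tau(\Id+\tau A)^{-1}v .
\]
Under $\hat p^\circ$, the entry $y_q$ given $y_{1:q-1}$ is normal with mean $-\tau(v+Ny)_q$ and variance $1/n$. Then $y$ is normal with precision matrix $n(\Id+\tau N)^\top(\Id+\tau N)$ and mean
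\[
\hat\mu=-\tau(\Id+\tau N)^{-1}v .
\]
We first show that, uniformly on the ball $|x|\le1$,
\begin{equation}
p/p^\circ=1+O(e^{-cn}),\qquad \hat p/\hat p^\circ=1+O(e^{-cn}).
\label{eq:cut}
\end{equation}
By \eqref{eq:mom}, this ball has probability $1-O(e^{-cn})$ under $p$. The same holds under $p^\circ$ and $\hat p^\circ$, as we see by applying \eqref{eq:mom} first to $y$ and then to $w$ given $y$. On the ball, both $p$ and $p^\circ$ are proportional to $\exp\{-n(|y|^2+e^{2\phi(y)}|w|^2)/2\}$. This proves the first relation.

For the second, let $|x|\le1$ and $|t|\le1$. The cut-off equals one near the point $(x_{1:q-1},t,0)$. This point is stationary in the last $d-q$ coordinates, so it is the conditional minimiser. If $q\le k$, the Hessian there is $\mathrm{diag}(\Id,e^{2\phi}\Id)$ and $\ell_q=(d-k)\phi$. Hence, as a function of $t\in[-1,1]$,
\[
L_q(x_{1:q-1},t)\propto\exp\{-nt^2/2-n\tau(v+Ny)_q\,t\}.
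\]
If $q>k$, then $L_q(x_{1:q-1},t)\propto\exp\{-ne^{2\phi(y)}t^2/2\}$. In both cases the $q$th factors of $\hat p$ and $\hat p^\circ$ are proportional on $[-1,1]$, with a common mode in $[-\frac12,\frac12]$. The negative logarithm of each has second derivative at least $n/(2K)$ on $\R$; for $\hat p$ this was shown in Step 4 above. By \eqref{eq:mom}, each gives mass $1-O(e^{-cn})$ to $[-1,1]$. Multiplying the $d\le n$ ratios proves \eqref{eq:cut}. It follows that
\begin{equation}
\TV(p,p^\circ)+\TV(\hat p,\hat p^\circ)\le Ce^{-cn}.
\label{eq:cuttv}
\end{equation}

Since $A-N=N^\top$, the two means differ by
\[
\mu-\hat\mu=\tau^2(\Id+\tau N)^{-1}N^\top(\Id+\tau A)^{-1}v .
\]
By \eqref{eq:tri} and \eqref{eq:Nv},
\[
|\mu-\hat\mu|\ge\tfrac12\tau^2\big(|N^\top v|-C\tau\lambda\big)\ge c\tau^2\lambda .
\]
Both covariance matrices of $y$ are at most $4\Id/n$. The half-space of points closer to $\mu$ than to $\hat\mu$ therefore gives
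\[
\TV(p^\circ,\hat p^\circ)\ge2\Phi\big(n^{1/2}|\mu-\hat\mu|/4\big)-1 .
\]
As $n^{1/2}\tau^2\ge c\eps$, the first assertion follows from \eqref{eq:cuttv}. The second follows from it and Theorem~\ref{th:upper}, because $\eps\lambda\ge n^{-3/2}$ dominates $e^{-cn}$ when $C_0$ is large.
\end{proof}

With $R$ as in Remark 1, $\TV(\hat p,p)=E(1-e^R)_+$. So, for $d\ge8$ and within the range \eqref{eq:range}, Scheme 1 is uniformly consistent on $\F_s$ if and only if $\eps\lambda\to0$.

Averaging does not move the exponent $3/4$, for the reason identified by \citet{cd}. Let $\bar I$ be the mean of $M$ runs of Scheme 1, and put $\omega=1-\TV(\hat p,p)$. The set $\{p>\hat p\}$ has $\hat p$-probability at most $\omega$, and its complement has $p$-probability at most $\omega$. A union bound and Markov's inequality give $P(\bar I>I/2)\le(M+2)\omega$. For \eqref{eq:ex} with $d=\lfloor n^{3/4}\rfloor$, Theorem~\ref{th:example} gives $\omega\le C\exp(-c\log^2n)$. No polynomial number of runs then suffices.

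\subsection{The order of the variables and the point of evaluation}

\citet[Remark 3]{ruli} observe that, for fixed $d$, permuting the variables leaves the order of the error unchanged. In growing dimension the ordering can decide whether $\hat p$ is consistent.

\begin{theorem}\label{th:order}
Consider the integrand \eqref{eq:ex}, with $d\ge8$ and under \eqref{eq:range}.
\begin{enumerate}
\item[(i)] If the entries of $y$ with odd index come first, then those with even index, and then $w$, we have $\TV(\hat p,p)\le Cd^{5/2}/n^2$.
\item[(ii)] For this ordering and for the original one, $\log\{\iL(\hat x)/I\}\le-cd^3/n^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The proofs of \eqref{eq:cut} and \eqref{eq:cuttv} apply to any ordering of $y$, with $N$ the strictly lower triangular part of the permuted matrix $A$. Expanding $|y+\tau(v+Ny)|^2$ shows that
\[
\log(p^\circ/\hat p^\circ)=\tfrac12n\tau^2|v+Ny|^2+\text{constant}.
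\]
The entry $A_{ij}$ vanishes when $i$ and $j$ have the same parity, and $v$ is supported on the odd indices. In the new ordering, $N$ therefore consists of one off-diagonal block of $A$, so $\|N\|\le\pi/2$, and $N^\top v=0$. Applying \eqref{eq:lsi} to the two laws of $y$ gives
\[
\KL(\hat p^\circ;p^\circ)\le Cn\tau^4\int|y|^2\,\hat p^\circ\le Cn\tau^4(d/n+\tau^2)\le Cd^5/n^4 .
\]
Together with \eqref{eq:cuttv}, this proves (i).

For either ordering, \eqref{eq:cut} gives
\[
\log\frac{\iL(0)}I=\log\frac{p(0)}{\hat p(0)}
=\tfrac12\log\det(\Id+\tau A)-\tfrac12n\tau^2\{v^\top(\Id+\tau A)^{-1}v-1\}+O(e^{-cn}).
\]
The expression in braces is non-negative, since $(\Id+\tau A)^{-1}\succeq\Id-\tau A$ and $v^\top Av=0$. Moreover, $\mathrm{tr}\,A=0$, $\mathrm{tr}\,A^2\ge2(k-1)$, and $\log(1+t)\le t-t^2/4$ for $|t|\le\frac12$. So the first term is at most $-\tau^2(k-1)/4$, which proves (ii).
\end{proof}

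At $d=\lfloor n^{3/4}\rfloor$, the same integrand thus has $\TV(\hat p,p)\to1$ in one ordering and $\TV(\hat p,p)\to0$ in the other. At $d=\lfloor n^{\alpha}\rfloor$ with $2/3<\alpha<3/4$, it has $\iL(\hat x)/I\to0$, whereas $\iL(X)/I\to1$ in probability by \eqref{eq:draw}.

\subsection{Perturbed Gaussians: a bound for all deterministic methods}

We now show that the rate of $\tilde p$ cannot be improved on $\F_5$ by choosing other deterministic factors. Let $f_0(x)=|x|^2/2$ and let $\nu$ be a positive integer. We say that a deterministic procedure with input $f\in\F_s$ has \emph{degree $\nu$} if there is a set $S$ with two properties. First, $S$ is a union of at most $d^\nu$ linear subspaces of dimension at most $\nu$. Second, the output for $f$ equals the output for $f_0$ whenever $f=f_0$ on a neighbourhood of $S$. The procedure and the set may depend on $d$ and $n$.

This is what we mean by polynomial cost. It covers any algorithm that evaluates $f$ and its derivatives at $d^\nu$ adaptively chosen points: take the lines spanned by the points chosen for $f_0$. It also covers exact minimisation and integration along polynomially many curves of conditional minima. For $f_0$ these curves are the lines $t\mapsto(x_{1:q-1},t,0)$, each of which lies in a plane through the origin. By strict convexity they are unchanged if $f=f_0$ near them. In particular, $\iL(\hat x)$ and the first factor of $\hat p$ have degree one, with $S$ the union of the coordinate axes. So does the first factor of $\tilde p$, since \eqref{eq:dc} gives $\theta=0$ when $f=f_0$ near the axes.

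\begin{theorem}\label{th:lower}
Fix $s\ge3$ and $\nu\ge1$. There are $c>0$ and $d_0$ such that the following hold for $d_0\le d\le n$.
\begin{enumerate}
\item[(i)] If a procedure of degree $\nu$ returns a density $p'_1$ on $\R$, and $p_1$ is the marginal density of $x_1$ under $p$, then
\[
\sup_{f\in\F_s}\TV(p_1',p_1)\ge c\min\{1,\,n^{1/2}(d/n)^{(s-1)/2}\}.
\]
\item[(ii)] If a procedure of degree $\nu$ returns a number $I'>0$, then
\[
\sup_{f\in\F_s}|\log(I'/I)|\ge c\,n\,(d/n)^{s/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We need a function that vanishes near $S$, equals one on most of the Gaussian mass, and has derivatives bounded independently of $d$. The fooling functions of \citet{hnuw} handle exponentially many points, but lose a factor $d^{1/2}$ for each derivative beyond the second. We use instead a dimension count for polynomials, as in classical lower bounds for cubature \citep{stroud}.

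Put $m=2\nu+2$. Let $\Pi$ be the orthogonal projection of $(\R^d)^{\otimes m}$ on the span of $\{x^{\otimes m}:x\in S\}$. Its rank is at most $d^\nu\nu^m$. The polynomial $Q(x)=|\Pi x^{\otimes m}|^2$ equals $|x|^{2m}$ on $S$. Since $\|\Pi\|\le1$, its derivatives on $\{|x|^2\le2\}$ are bounded in terms of $m$ alone.

Let $Z$ be normal with mean zero and covariance $\Id/d$. By Wick's formula, $d^mEZ^{\otimes2m}$ is a sum of $(2m-1)!!$ pairing tensors, each of Euclidean norm $d^{m/2}$. So $E\langle\Gamma,Z^{\otimes m}\rangle^2\le(2m-1)!!\,d^{-m/2}$ for every tensor $\Gamma$ of Euclidean norm one. Summing over an orthonormal basis of the range of $\Pi$ gives $EQ(Z)\le C/d$.

Fix smooth functions $\chi_1,\chi_2:\R\to[0,1]$. Let $\chi_1$ equal one on $[\frac23,\frac32]$ and zero outside $[\frac12,2]$. Let $\chi_2$ equal one on $(-\infty,\frac14]$ and zero on $[\frac12,\infty)$. Define
\[
\psi(x)=\chi_1(|x|^2)\,\chi_2\{2^mQ(x)\}.
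\]
Its derivatives up to order $s$ are bounded by $C$. At a point of $S$, either $|x|^2<\frac12$ or $2^mQ(x)\ge1$, so $\psi$ vanishes on a neighbourhood of $S$. By the inequalities of Chebyshev and Markov, $P\{\psi(Z)=1\}\ge\frac34$ for $d\ge d_0$.

Put $\rho=(d/n)^{1/2}\le1$ and $\gamma=\delta\min(1,n^{1/2}\rho^{s-1})$, and define
\[
f_1(x)=f_0(x)-\gamma n^{-1/2}x_1\,\psi(x/\rho),\qquad f_2(x)=f_0(x)-\delta\rho^s\psi(x/\rho).
\]
For $2\le j\le s$, the $j$th derivatives of both perturbations are at most $C\delta\rho^{s-j}$. Hence $f_1,f_2\in\F_s$ for a small constant $\delta\le1$. As $S$ is invariant under scaling, the procedure returns the same output for $f_0$, $f_1$ and $f_2$. The density $p$ associated with $f_0$ is that of $\rho Z$.

For (i), let $\xi=d^{1/2}Z_1$, which is standard normal. The event $\{x_1>0\}$ has probability $\frac12$ under $f_0$. Since $\psi\ge0$ and $E\,\mathrm{sgn}\,\xi=0$, its probability $P_1$ under $f_1$ satisfies
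\[
2P_1-1=\frac{E\{\mathrm{sgn}(\xi)\,e^{\gamma\xi\psi(Z)}\}}{Ee^{\gamma\xi\psi(Z)}}
=\frac{E|e^{\gamma\xi\psi(Z)}-1|}{Ee^{\gamma\xi\psi(Z)}}
\ge\frac{(1-e^{-\gamma/2})\,P\{\psi(Z)=1,\ |\xi|\ge\frac12\}}{Ee^{|\xi|}} .
\]
The last probability exceeds $\frac14$, so the two marginals are at distance at least $c\gamma$. The common output is at distance at least $c\gamma/2$ from one of them.

For (ii), Jensen's inequality shows that the logarithms of the integrals for $f_2$ and $f_0$ differ by
\[
\log Ee^{n\delta\rho^s\psi(Z)}\ge\tfrac34\,n\delta\rho^s .
\]
The common value $\log I'$ misses one of them by at least half this amount.
\end{proof}

For $s=5$, the bound in (i) is $c\min(1,\eps)$. By Theorem~\ref{th:tk}, the Tierney--Kadane marginal density is therefore minimax on $\F_5$, up to constants, among procedures of any fixed degree. The distance between two joint densities is at least the distance between their first factors. So, under \eqref{eq:range}, $\tilde p$ is minimax in the same sense among all joint densities whose first factor has fixed degree. When $\eps\lambda\le1$, the original density $\hat p$ misses this optimum by a factor of exact order $\log d$.

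For $s=5$, the bound in (ii) is $c\,\eps d^{1/2}$. When $\eps\lambda\le1$, it exceeds the single-draw error \eqref{eq:draw} by a factor of order $d^{1/2}/\log d$. It applies in particular to $\iL(x^*)$ for every point $x^*$ selected deterministically at polynomial cost. For $s=5,6,7$, uniform consistency of a deterministic estimate requires $d=o(n^{3/5})$, $o(n^{2/3})$ and $o(n^{5/7})$, respectively. All three ranges are smaller than that of Scheme 1.

\section{Discussion}

The density behind the improved Laplace approximation can be accurate in dimensions where its value at the mode is not. By \eqref{eq:grad}, its logarithmic error is close to a linear function over the bulk of the distribution. In the example of Section~\ref{sec:scale}, the slope of this function comes from a triangular truncation of a bounded matrix. This explains the factor $\log d$, its dependence on the ordering, and its removal by a linear tilt. We do not know whether a uniformly random ordering also removes it for every $f\in\F_5$.

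The upper bounds assume strong convexity and derivative bounds on the whole of $\R^d$. In this respect they are more restrictive than those of \citet{tang} and \citet{kk}, who combine local smoothness with tail conditions. We have not verified our assumptions for the mixed models of \citet{ruli}. We also treat minimisations and scalar integrals as exact, so the upper bounds do not cover their variant with approximate conditional minima. The lower bounds carry over to any larger class of integrands.

Two limits on the optimality statements should be noted. First, the minimax rate $\eps$ refers to five bounded derivatives. On smoother classes higher-order methods can do better \citep{kk}, although Theorem~\ref{th:example} shows that $\hat p$ does not. Second, Theorem~\ref{th:lower} concerns deterministic procedures. Randomised annealing methods reach any fixed relative accuracy for these integrands at polynomial cost \citep{gll}, and we make no claim that a single draw is optimal among randomised methods.

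\end{document}
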